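\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A short proof of approximate controllability in higher Sobolev norms for weakly coupled, non-resonant quantum systems with a polarizability term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boussa\"{i}d, Caponigro and Chambrion proved that a weakly coupled quantum system with a polarizability term, simple discrete spectrum and a strongly non-degenerate chain of connectedness is approximately simultaneously controllable in higher Sobolev norms, by a field that is only switched on and off, for almost every amplitude. We give a short self-contained proof. One time average and one telescoping sum produce the rotations between two energy levels, directly in the strongest norm, and linear algebra does the rest. No Galerkin approximation, interpolation or earlier controllability theorem is used. The proof only needs a non-resonant chain, and it reaches the limiting Sobolev exponent for targets of that regularity.
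\end{abstract}

\section{INTRODUCTION}

\subsection{Control with a polarizability term}

Consider a quantum particle on a Riemannian manifold $\Omega$, in a potential $V_0$ and in an electric field of intensity $u(t)$. If the interaction with the field is kept up to second order, the wavefunction $\psi(t)\in L^2(\Omega,\mathbf{C})$ obeys
\begin{equation}\label{EQ_Schrod}
\ii\frac{\partial\psi}{\partial t}=\big(-\Delta+V_0+u(t)W_1+u^2(t)W_2\big)\psi .
\end{equation}
The real functions $W_1$ and $W_2$ account for the dipole moment and for the polarizability. One would like to bring several eigenstates close to prescribed targets with a single control $u$, the error being measured in a Sobolev norm.

Lyapunov techniques were applied to (\ref{EQ_Schrod}) in \cite{CGLT} (in finite dimension) and in \cite{Morancey} (for regular potentials on a bounded domain). Exact controllability on an interval was obtained in \cite{MN}. The result considered here is the main theorem of Boussa\"{i}d, Caponigro and Chambrion \cite[Theorem~2]{BCC}, which allows unbounded potentials.

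Their starting point, which is also ours, is that $u^2=\delta u$ when $u$ takes only the values $0$ and $\delta$. They then invoke the controllability theorem for bilinear systems proved in \cite[Sections 4--6]{BCCS}, together with its bound on the $L^1$ norm of the controls. These controls are made two-valued by a time reparameterization and a finite dimensional tracking lemma, which is lifted to infinite dimension by the Galerkin approximation theorem of \cite{weakly}. Higher norms are reached by interpolation, as in \cite{weakly}, and the limiting exponent is lost in that step. A later treatment of two-valued controls \cite{projections} also goes through Galerkin approximations and assumes a bounded coupling.

Shorter arguments are known in other settings. They study the strong closure of the set of propagators by means of recurrence and of the Trotter formula, see Bliss and Burgarth \cite{BB}. The closest to ours are those of Keyl \cite{Keyl}, for bounded control operators and rationally independent eigenvalues, and of Lonigro \cite{Lonigro}, for control operators of rank one. Both concern the $L^2$ norm, and neither yields the theorem of \cite{BCC}.

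In this note the strong closure is taken in the Sobolev space itself. This is possible because the weak coupling inequality has two consequences. The first is the known energy estimate, which makes a product of short pulses stable in that space. The second is that the coupling maps every eigenstate into that space, so that a short pulse can be differentiated there. The usual convergence proof for the Euler scheme then applies. The controls are two-valued from the start, and no $L^1$ bound has to be carried from one step to the next.

\subsection{Framework and notations}

Let $H$ be a separable Hilbert space of infinite dimension, whose product $\langle\cdot,\cdot\rangle$ is linear in the second variable. The abstract form of (\ref{EQ_Schrod}) is
\begin{equation}\label{EQ_main}
\dot\psi=(A+u(t)B+u^2(t)C)\psi .
\end{equation}

\begin{assumption}\label{ASS}
The real number $k\geq1$ and the linear operators $A$, $B$, $C$ have the following properties.
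\begin{enumerate}
\item $A$ is skew-adjoint and $A\phi_j=-\ii\lambda_j\phi_j$, where $(\phi_j)_{j\geq1}$ is a Hilbert basis, $0<\lambda_1<\lambda_2<\cdots$ and $\lambda_j\to\infty$.
\item The operators $A+u_1B+u_2C$, $u_1,u_2\in\mathbf{R}$, are skew-adjoint on $D(A)$.
\item They satisfy $D(|A+u_1B+u_2C|^{k/2})=D(|A|^{k/2})$.
\item (Weak coupling.) For some $c_0$ and all $\psi\in D(|A|^k)$,
$$
|\Re\langle|A|^k\psi,B\psi\rangle|+|\Re\langle|A|^k\psi,C\psi\rangle|
\leq c_0\langle|A|^k\psi,\psi\rangle .
$$
\end{enumerate}
\end{assumption}

These are the first four items of \cite[Assumption~1]{BCC}. The fifth one, a relative bound on $B$ and $C$, will not be needed.

For a piecewise constant $u:[0,T]\to\mathbf{R}$, the propagator $\Upsilon^u_T$ of (\ref{EQ_main}) is the ordered product of the exponentials of $A+uB+u^2C$ over the intervals where $u$ is constant. For $r\geq0$ we set $\|\psi\|_r=\||A|^r\psi\|$. If $0\leq r\leq r'\leq k/2$, then
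\begin{equation}\label{EQ_norms}
\|\psi\|_r\leq\max(1,\lambda_1^{-k/2})\,\|\psi\|_{r'} .
\end{equation}
We work in the space
$$
X=D(|A|^{k/2}),\qquad\|\psi\|_X=\|\psi\|_{k/2},
$$
and also write $\|\cdot\|_X$ for the operator norm on $X$. Let $\pi_M$ be the orthogonal projection onto $\cL_M=\mathrm{span}(\phi_1,\dots,\phi_M)$. The union $\cL$ of the spaces $\cL_M$ is dense in $X$. Finally, $b_{lm}=\langle\phi_l,B\phi_m\rangle$ and $c_{lm}=\langle\phi_l,C\phi_m\rangle$.

\begin{definition}
A \emph{transition} of $(A,B,C)$ is a pair $(p,q)$ with $p\neq q$ and $|b_{pq}|+|c_{pq}|\neq0$. Consider the pairs $\{l,m\}\neq\{p,q\}$ such that $|\lambda_l-\lambda_m|=|\lambda_p-\lambda_q|$. The transition is \emph{strongly non-degenerate} if there is no such pair, \emph{non-resonant} if $b_{lm}=c_{lm}=0$ for all of them, and \emph{weakly non-degenerate} if $b_{lm}=c_{lm}=0$ for those that meet $\{p,q\}$.
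\end{definition}

\begin{definition}
A \emph{chain of connectedness} is a set $S$ of transitions that are the edges of a connected graph on $\mathbf{N}=\{1,2,\dots\}$. It has one of the three properties above when all its elements do.
\end{definition}

Each of the three properties implies the next. A chain having one of them in the sense of \cite{BCC} is such a chain in the present sense, once any pairs $(p,p)$ are discarded.

\subsection{Main results}

\begin{thm}\label{THE_main}
Let $(A,B,C,k)$ satisfy Assumption~\ref{ASS} and let $S$ be a non-resonant chain of connectedness. Let $\delta>0$ satisfy
\begin{equation}\label{EQ_delta}
b_{pq}+\delta c_{pq}\neq0\quad\mbox{for all }(p,q)\in S .
\end{equation}
Let $N\in\mathbf{N}$, $\sigma\in[0,k/2]$, and let $\hat\Upsilon$ be a unitary operator of $H$ with $\hat\Upsilon\phi_1,\dots,\hat\Upsilon\phi_N\in D(|A|^\sigma)$. Then for every $\varepsilon>0$ there are $T>0$ and a piecewise constant $u:[0,T]\to\{0,\delta\}$ such that
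$$
\|\Upsilon^u_T\phi_j-\hat\Upsilon\phi_j\|_r<\varepsilon
\quad\mbox{for all }j\leq N\mbox{ and }r\in[0,\sigma].
$$
\end{thm}

\begin{remark}
Theorem~\ref{THE_main} contains \cite[Theorem~2]{BCC}, which is stated for a strongly non-degenerate chain, almost every $\delta$, and $r<k/2$. Indeed, each transition excludes at most one $\delta$, so (\ref{EQ_delta}) holds outside a countable set. The regularity of the targets is implicit in \cite{BCC} and cannot be avoided: since $\Upsilon^u_T\phi_j\in X$ (Lemma~\ref{LEM_energy}), the error has a finite $r$-norm only if $\hat\Upsilon\phi_j\in D(|A|^r)$. For a given $r$, take $\sigma=r$. If one control is to serve for all $r\in[0,k/2)$, Fatou's lemma forces $\hat\Upsilon\phi_j\in X$, and one takes $\sigma=k/2$.
\end{remark}

The same lemmas give the two companion results \cite[Theorems~3 and~4]{BCC}, again with the limiting exponent.

\begin{thm}\label{THE_eigen}
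Let $(A,B,C,k)$ satisfy Assumption~\ref{ASS} and let $\delta,\varepsilon>0$. If $(p,q)$ is a weakly non-degenerate transition of $(A,B+\delta C,0)$, there are $T>0$ and a piecewise constant $u:[0,T]\to\{0,\delta\}$ with
$$
\|\Upsilon^u_T\phi_p-\phi_q\|_{k/2}<\varepsilon,\qquad
\|u\|_{L^1}\leq\frac{\pi}{|b_{pq}+\delta c_{pq}|}.
$$
If $(A,B+\delta C,0)$ has a weakly non-degenerate chain of connectedness, the first inequality can be achieved for all $p,q\in\mathbf{N}$.
\end{thm}

\subsection{Content of the note}

Section~\ref{SEC_finite} recalls a fact of linear algebra about plane rotations. Sections~\ref{SEC_energy}--\ref{SEC_velocities} contain four short lemmas, from which Theorem~\ref{THE_main} follows in Section~\ref{SEC_main} and Theorem~\ref{THE_eigen} in Section~\ref{SEC_eigen}. Section~\ref{SEC_example} gives an example. Only textbook analysis, such as the spectral and closed graph theorems, is taken for granted. References in the proofs are given for credit only.

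\section{A FINITE DIMENSIONAL PRELIMINARY RESULT}\label{SEC_finite}

For $p\neq q$ and $z\in\mathbf{C}$, let $K_{pq}(z)$ be the skew-adjoint operator that sends $\phi_q$ to $z\phi_p$, $\phi_p$ to $-\bar z\phi_q$, and the other $\phi_j$ to $0$. The \emph{rotation} $R_{pq}(z)=e^{K_{pq}(z)}$ fixes these other $\phi_j$. For $z=\rho e^{\ii\theta}$, its matrix in $(\phi_p,\phi_q)$ is
$$
\begin{pmatrix}\cos\rho&e^{\ii\theta}\sin\rho\\-e^{-\ii\theta}\sin\rho&\cos\rho\end{pmatrix}.
$$
The next lemma is the elimination method of Givens \cite{Givens}.

\begin{lemma}\label{LEM_Givens}
Let $S$ be the set of edges of a connected graph on $\mathbf{N}$ and let $\psi_1,\dots,\psi_N\in\cL$ be orthonormal in $H$. Some finite product of rotations $R_{pq}(z)$, $(p,q)\in S$, sends $\phi_j$ to $\psi_j$ for every $j\leq N$.
\end{lemma}

\begin{proof}
These products form a group. It contains all rotations, by induction along the paths of the graph, because $R_{qp}(z)=R_{pq}(-\bar z)$ and, for distinct $p,q,l$,
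$$
R_{pl}(z)=R_{lq}(\pi/2)\,R_{pq}(z)\,R_{lq}(-\pi/2).
$$
Take $M>N$ such that $\cL_M$ contains every $\psi_j$. We bring the $\psi_j$ to the $\phi_j$ one after the other. If $\psi_i=\phi_i$ for $i<j$, then $\psi_j=\sum_{l=j}^Mx_l\phi_l$. For $l=j,\dots,M-1$ in turn, a rotation $R_{lM}$ cancels the $l$-th coordinate, since the equation $x_l\cos\rho+x_Me^{\ii\theta}\sin\rho=0$ always has a solution. What remains is $\zeta\phi_M$ with $|\zeta|=1$, which $R_{jM}(\bar\zeta\pi/2)$ sends to $\phi_j$. All these rotations preserve $\cL_M$ and fix $\phi_1,\dots,\phi_{j-1}$. After $N$ steps, invert the product.
\end{proof}

\section{THE INFINITE DIMENSIONAL SYSTEM}

Fix $\delta>0$ and set $V=\delta B+\delta^2C$, $v_{lm}=\langle\phi_l,V\phi_m\rangle$ and $Q=|A|^k$. From now on, a \emph{propagator} is that of a control with values in $\{0,\delta\}$, that is, a finite product of factors $e^{tA}$ and $e^{t(A+V)}$ with $t>0$. The operator $V$ is skew-symmetric on $D(A)\supset D(Q)$ and, with $c=(\delta+\delta^2)c_0$,
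\begin{equation}\label{EQ_wc}
|\Re\langle Q\psi,V\psi\rangle|\leq c\|\psi\|_X^2,\qquad\psi\in D(Q).
\end{equation}

\subsection{Two consequences of weak coupling}\label{SEC_energy}

The operators $e^{tA}$ are isometries of $X$. Part (i) below is the energy estimate of \cite[Proposition~2]{weakly}, which we prove by the standard Yosida regularization.

\begin{lemma}\label{LEM_energy}
(i) For every real $t$, $e^{t(A+V)}$ maps $X$ into $X$ and $\|e^{t(A+V)}\|_X\leq e^{c|t|}$. (ii) $V$ maps $\cL$ into $X$.
\end{lemma}

\begin{proof}
(i) For $\eta>0$, the operator $Q_\eta=Q(1+\eta Q)^{-1}$ is bounded and diagonal. Let $\psi\in D(A)$ and $\chi=(1+\eta Q)^{-1}\psi$. Then $\psi=\chi+\eta Q\chi$ and $Q\chi=Q_\eta\psi\in D(A)$. Since $\Re\langle Q_\eta\psi,A\psi\rangle=0$ and $\Re\langle Q\chi,VQ\chi\rangle=0$,
\begin{align*}
|\Re\langle Q_\eta\psi,(A+V)\psi\rangle|&=|\Re\langle Q\chi,V\chi\rangle|\\
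&\leq c\langle Q\chi,\chi\rangle\leq c\langle Q_\eta\psi,\psi\rangle .
\end{align*}
By Gronwall's lemma, $\psi_t=e^{t(A+V)}\psi$ satisfies
$$
\langle Q_\eta\psi_t,\psi_t\rangle\leq e^{2c|t|}\langle Q_\eta\psi,\psi\rangle .
$$
This extends to every $\psi\in H$ by density. Monotone convergence as $\eta\downarrow0$ gives (i).

(ii) Let $\psi,\chi\in\cL$ with $\|\chi\|_X=1$. Apply (\ref{EQ_wc}) to $\psi+\chi$ and to $\psi-\chi$, and subtract:
$$
\Re\langle Q\chi,V\psi\rangle\leq c(\|\psi\|_X^2+1)+\Re\langle VQ\psi,\chi\rangle .
$$
The right-hand side is bounded independently of $\chi$. The supremum of the left-hand side over the unit vectors $\chi$ of $(\cL_M,\|\cdot\|_X)$ is $\|\pi_MV\psi\|_X$. Hence $\sup_M\|\pi_MV\psi\|_X<\infty$, that is, $V\psi\in X$.
\end{proof}

\subsection{Recurrence}

Let $\cG$ be the closure of the set of propagators in the space of bounded operators of $X$, for the strong topology. Thus $U\in\cG$ if, on any finite subset of $X$, $U$ can be approximated by a propagator in the norm of $X$. Composition is strongly continuous in each factor separately, so $\cG$ is stable under products.

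The next lemma is the quantum recurrence theorem \cite{BL}, used as in \cite{BB,Keyl,Lonigro} but in the space $X$.

\begin{lemma}\label{LEM_rec}
Let $L=A$ or $L=A+V$. The group $e^{tL}$ is strongly continuous on $X$, and $e^{tL}\in\cG$ for every real $t$.
\end{lemma}

\begin{proof}
The domain $D(L)=D(A)$ is compactly embedded in $H$, so $L$ has a Hilbert basis of eigenvectors, with eigenvalues $\ii\mu_j$. By Assumption~\ref{ASS}.3 and the closed graph theorem, the graph norm of $|L|^{k/2}$ is an equivalent norm on $X$. For this norm the $e^{tL}$ are isometries and the eigenvectors span a dense subspace. Strong limits of the $e^{tL}$ can therefore be checked on eigenvectors, which gives the continuity.

By compactness, there are integers $m_n$ such that $e^{\ii\mu_jm_n}$ converges for every $j$ and $t_n=m_{n+1}-m_n\to+\infty$. Then $e^{\ii\mu_jt_n}\to1$ for every $j$. Hence $e^{(t+t_n)L}$, which is a propagator for large $n$, tends strongly to $e^{tL}$.
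\end{proof}

\subsection{Admissible velocities}\label{SEC_velocities}

\begin{definition}
A family $(F(h))_{h\geq0}$ of bounded operators of $X$, uniformly bounded near $h=0$, has \emph{velocity} $W:\cL\to X$ if, for every $\psi\in\cL$,
$$
F(h)\psi=\psi+hW\psi+o(h)\quad\mbox{in }X\mbox{ as }h\downarrow0 .
$$
The map $W$ is \emph{admissible} if it is the velocity of a family with $F(h)\in\cG$ and $\|F(h)\|_X\leq e^{ch}$ for all $h\geq0$.
\end{definition}

\begin{lemma}\label{LEM_convex}
The admissible maps form a convex set, which contains $\pm V(s)$ for every real $s$, where $V(s)=e^{-sA}Ve^{sA}$.
\end{lemma}

\begin{proof}
Velocities add under products. Indeed,
$$
F_1F_2\psi-\psi=F_1(F_2\psi-\psi)+(F_1\psi-\psi),
$$
and $F_1(h)$ tends strongly to the identity on $X$, since it is bounded and does so on $\cL$. For $a\in[0,1]$, the family $F_1(ah)F_2((1-a)h)$ then proves the convexity.

Let $L$ be $A$ or $A+V$ and let $\psi\in\cL$. In the identity $e^{tL}\psi-\psi=\int_0^te^{sL}L\psi\,\dd s$, the integrand is continuous with values in $X$, by Lemmas~\ref{LEM_energy}(ii) and~\ref{LEM_rec}. So $e^{ahL}$ has velocity $aL$ for every real $a$. As $e^{sA}$ preserves $\cL$, the family
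\begin{equation}\label{EQ_pulse}
F_\pm(h)=e^{-sA}\,e^{\mp hA}e^{\pm h(A+V)}\,e^{sA}
\end{equation}
has velocity $\pm V(s)$. It lies in $\cG$ by Lemma~\ref{LEM_rec}, and $\|F_\pm(h)\|_X\leq e^{ch}$ by Lemma~\ref{LEM_energy}(i).
\end{proof}

For a finite dimensional space $E\subset\cL$ and a linear map $Z:E\to X$, set
$$
\|Z\|_E=\sup\{\|Z\psi\|_X\mid\psi\in E,\ \|\psi\|=1\}.
$$
Convergence for this norm means convergence in $X$ on a basis of $E$. The following is the telescoping argument familiar from the Euler scheme and from product formulas of Trotter--Chernoff type \cite{Chernoff}.

\begin{lemma}\label{LEM_Euler}
Let $W$ be admissible, with family $F$, and let $K:E\to E$ be skew-adjoint for the product of $H$. For every $t>0$,
$$
\limsup_{n\to\infty}\|F(t/n)^n-e^{tK}\|_E\leq te^{ct}\|W-K\|_E .
$$
\end{lemma}

\begin{proof}
With $h=t/n$ we have, on $E$,
$$
F(h)^n-e^{tK}=\sum_{j=0}^{n-1}F(h)^{n-1-j}\big(F(h)-e^{hK}\big)e^{jhK}.
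$$
Since $e^{jhK}$ is a unitary map of $E$, each of the $n$ terms has norm at most
$e^{ct}\|F(h)-e^{hK}\|_E=e^{ct}h\|W-K\|_E+o(h)$.
\end{proof}

Note that $F(h)$ need not preserve $E$. The error of one step is only evaluated along the trajectory of $e^{tK}$, which stays in $E$. This is why the system never has to be truncated.

\subsection{Simultaneous approximate controllability}\label{SEC_main}

Convex combinations of the $V(s)$ are used, for Galerkin approximations, in \cite{CMSB,BCCS}. The cosine weight below is that of the rotating wave approximation, see \cite{periodic}.

\begin{proposition}\label{PRO_rotation}
If $(p,q)$ is a non-resonant transition and $v_{pq}\neq0$, then $R_{pq}(z)\in\cG$ for every $z\in\mathbf{C}$.
\end{proposition}

\begin{proof}
Let $\omega=\lambda_p-\lambda_q\neq0$, $\theta\in\mathbf{R}$ and $K=K_{pq}(e^{\ii\theta}v_{pq}/2)$. Every $R_{pq}(z)$ with $z\neq0$ is of the form $e^{tK}$ with $t>0$, and the identity is in $\cG$ by Lemma~\ref{LEM_rec}. Fix $t$ and $M\geq\max(p,q)$, and define on $E=\cL_M$
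$$
W_\tau=\frac1\tau\int_0^\tau\cos(\omega s-\theta)\,V(s)\,\dd s .
$$
The integrand is continuous for $\|\cdot\|_E$. The Riemann sums of $W_\tau$ are convex combinations of maps $\pm V(s)$, hence are admissible by Lemma~\ref{LEM_convex}. For $m\leq M$ and every $l$,
$$
\langle\phi_l,W_\tau\phi_m\rangle=v_{lm}\cdot\frac1\tau\int_0^\tau\cos(\omega s-\theta)\,e^{\ii(\lambda_l-\lambda_m)s}\,\dd s .
$$
The factor of $v_{lm}$ has modulus at most $1$. As $\tau\to\infty$, it tends to $e^{\pm\ii\theta}/2$ if $\lambda_l-\lambda_m=\pm\omega$, and to $0$ otherwise. By non-resonance, only the entries $(p,q)$ and $(q,p)$ survive, and their limits are those of $K$. Moreover $\sum_l\lambda_l^k|v_{lm}|^2<\infty$ by Lemma~\ref{LEM_energy}(ii). Dominated convergence gives $\|W_\tau-K\|_E\to0$.

There are thus admissible maps arbitrarily close to $K$ for $\|\cdot\|_E$. Lemma~\ref{LEM_Euler} provides an operator $U_M=F(t/n)^n\in\cG$ with
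$$
\|U_M-e^{tK}\|_{\cL_M}<1/M,\qquad\|U_M\|_X\leq e^{ct}.
$$
The sequence $(U_M)$ is bounded and tends to $e^{tK}$ on the dense subspace $\cL$, hence strongly on $X$. So $e^{tK}\in\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THE_main}]
As $M\to\infty$, the vectors $\pi_M\hat\Upsilon\phi_j$, $j\leq N$, tend to the $\hat\Upsilon\phi_j$ in $\sigma$-norm, and their Gram matrix in $H$ tends to the identity. So does the matrix of their Gram--Schmidt orthonormalization. This gives orthonormal vectors $\psi_1,\dots,\psi_N\in\cL$ with $\|\psi_j-\hat\Upsilon\phi_j\|_\sigma$ as small as we wish.

By (\ref{EQ_delta}), $v_{pq}\neq0$ for $(p,q)\in S$. Proposition~\ref{PRO_rotation} and Lemma~\ref{LEM_Givens} give an element of $\cG$ that sends each $\phi_j$ to $\psi_j$. By the definition of $\cG$, some propagator makes all the $\|\Upsilon^u_T\phi_j-\psi_j\|_X$, $j\leq N$, as small as we wish. The triangle inequality and (\ref{EQ_norms}) conclude the proof.
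\end{proof}

\subsection{Controllability between eigenstates}\label{SEC_eigen}

Running $e^{t(A+V)}$ backwards keeps the field on for a long time. To bound the $L^1$ norm, we use a nonnegative weight instead.

\begin{proof}[Proof of Theorem~\ref{THE_eigen}]
Let $\cG_h$ be the strong closure of the propagators for which the field is on during a total time at most $h$. Then $\cG_h\cG_{h'}\subset\cG_{h+h'}$, and $e^{sA}\in\cG_0$ for all real $s$ by the proof of Lemma~\ref{LEM_rec}. Since $v_{pp}$ and $v_{qq}$ are imaginary and $\omega=\lambda_p-\lambda_q\neq0$, there are real $\beta,\gamma$ with
$$
v_{pp}-\ii\beta\lambda_p=v_{qq}-\ii\beta\lambda_q=\ii\gamma .
$$
With $F_+$ as in (\ref{EQ_pulse}), the family $e^{\beta hA}F_+(h)\in\cG_h$ has velocity $V(s)+\beta A$. By the proof of Lemma~\ref{LEM_convex}, every convex combination of these velocities is admissible, with a family such that $F(h)\in\cG_h$.

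Let $E=\mathrm{span}(\phi_p,\phi_q)$. If $\tau$ is a positive multiple of $2\pi/|\omega|$, then
$$
\frac1\tau\int_0^\tau(1+\cos\omega s)\,(V(s)+\beta A)\,\dd s
$$
is an average against a probability density, hence a limit on $E$ of such combinations. We let $\tau\to\infty$ and compute as in Proposition~\ref{PRO_rotation}. Only the columns $p$ and $q$ are involved, so weak non-degeneracy suffices. The constant part of the weight selects the diagonal entries, the spectrum being simple. The limit for $\|\cdot\|_E$ is therefore $K=\ii\gamma I+K_{pq}(v_{pq}/2)$.

For $t=\pi/|v_{pq}|$ we have $e^{tK}\phi_p=\zeta\phi_q$ with $|\zeta|=1$. By Lemma~\ref{LEM_Euler}, this vector is a limit in $X$ of vectors $U\phi_p$ with $U\in\cG_t$. A free evolution removes $\zeta$, because $\lambda_q\neq0$. The controls obtained satisfy $\|u\|_{L^1}\leq\delta t=\pi/|b_{pq}+\delta c_{pq}|$.

Finally, propagators are bounded on $X$, so the relation ``$\phi_q$ is a limit in $X$ of images of $\phi_p$ by propagators'' is transitive. Weak non-degeneracy is symmetric in $p$ and $q$, and the last assertion follows along a path of the chain.
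\end{proof}

\section{EXAMPLE}\label{SEC_example}

We add a polarizability term to the planar rotating molecule of \cite[Section~III-C]{weakly}:
$$
\ii\frac{\partial\psi}{\partial t}=\Big(-\frac{\partial^2}{\partial x^2}+u(t)\cos x+u^2(t)\cos^2x\Big)\psi,
$$
in the space $H$ of odd functions of $L^2(\mathbf{R}/2\pi\mathbf{Z},\mathbf{C})$. Here $\phi_j=\sin(jx)/\sqrt\pi$ and $\lambda_j=j^2$. Multiplication by $\cos x$ is bounded on the odd functions of each Sobolev space, so Assumption~\ref{ASS} holds for every even integer $k\geq2$, and $X$ consists of the odd functions of $H^k$.

The operator $B$ couples only consecutive levels, with $b_{j,j+1}=-\ii/2$, and their gaps $2j+1$ are odd and distinct. The operator $C$ couples only levels of equal parity, whose gaps are even. Hence the pairs $(j,j+1)$ form a non-resonant chain, and (\ref{EQ_delta}) holds for every $\delta>0$. This chain is not strongly non-degenerate, since $8^2-7^2=4^2-1^2$. By Theorem~\ref{THE_main}, for any amplitude $\delta>0$, switching the field brings $\phi_1,\dots,\phi_N$ arbitrarily close in $H^k$ to any $L^2$-orthonormal family of $N$ odd functions of $H^k$.

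\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

Under Assumption~\ref{ASS}, a non-resonant transition with $b_{pq}+\delta c_{pq}\neq0$ yields all rotations between its two levels as strong limits, in $D(|A|^{k/2})$, of propagators of two-valued controls. The main theorem of \cite{BCC} follows by linear algebra, without the relative bound on $B$ and $C$, and with the exponent $k/2$ included for targets in $D(|A|^{k/2})$.

\subsection{Future Works}

Like the construction of two-valued controls in \cite{BCC}, the proof relies on recurrence and gives no estimate of the control time. It would be useful to have such an estimate in the $k/2$-norm, and to know how far the weak coupling inequality can be relaxed for two-valued controls.

\end{document}
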